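# A SHORT PROOF OF THE LOCAL CONVERGENCE THEOREMS FOR THE HALD–MADSEN MINIMAX ALGORITHM

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorems of Hald and Madsen on the final behaviour of their combined LP and quasi-Newton algorithm, for iterates that converge to a non-degenerate stationary point and suitably chosen parameters. If the algorithm finishes in the LP stage, where ties are resolved by taking a longest step, a count of tight constraints shows that it is Newton's method. The rate is then quadratic if the gradients are Lipschitz continuous. Otherwise it finishes in the quasi-Newton stage, provided that this stage is locally and linearly convergent with a constant compatible with the residual test. Examples show that none of these three provisos can be omitted.

*Key words:* Minimax, Linear Programming, Quasi-Newton, Active Set, Quadratic Convergence.

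## 1. Introduction

This paper concerns the algorithm of Hald and Madsen [5] for minimizing

$$F(x)=\max_{1\le j\le m} f_j(x),\qquad x\in\mathbb R^n, \tag{1}$$

where the $f_j$ have continuous gradients $f_j'$. Stage 1 of the algorithm solves linear programs with a bound on the step, and stage 2 applies a quasi-Newton method to the optimality conditions. The main result of [5] consists of its Theorems 2 and 3. If the iterates converge to a non-degenerate stationary point and the parameters are suitable, then the switching between the stages comes to an end. If it ends in stage 1, exactly $n+1$ functions are active at the limit and the convergence is quadratic.

Most of the work lies in the last assertion. In [5] two lemmas on linear minimax problems show that the step bound is attained when at most $n$ functions are active. A proposition then derives the Haar condition, and the rate is quoted from Madsen and Schjær-Jacobsen [8], who proved that under this condition stage 1 becomes a Newton iteration. Other routes to the quadratic convergence of linearization methods start from strong uniqueness, as in Cromme [2] and Jittorntrum and Osborne [6], or from a solution fully determined by its active constraints, as in Messerer, Baumgärtner and Diehl [9]. Closest in spirit to our argument are Kiessling et al. [7]. They explain the quadratic rate by the solution being a vertex, and they observe in an example that the steps otherwise reach the bound. In these rate theorems the regularity of the solution is a hypothesis, whereas here it has to be deduced from the behaviour of the algorithm.

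We replace the two lemmas, the Haar condition and the theorem of [8] by one count. The linear program has $n+1$ variables, so at least $n+1$ constraints are tight at a vertex. If stage 1 is never left, only the constraints of the active functions can eventually be tight, and there are at most $n+1$ of them. Hence all of them are tight, and the step is a Newton step. It must be accepted, since otherwise the same step would be computed again under a bound of half its length. No multipliers of the linear program and no estimate of the decrease of $F$ are needed. The remaining parts of the proof (Proposition 1(i), the identification of the active set, and the plan for stage 2) follow [5] and are given in full.

Three conditions that the argument of [5] needs are not displayed in its theorems, and we state them explicitly.

- Ties in the linear program are resolved by a longest step, as in [5, Lemma 2].
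- The quadratic rate uses a Lipschitz condition on the gradients.
- In [5] the constant of linear convergence is applied directly to the residuals. This is justified when the norms for errors and residuals match. We allow arbitrary norms, and then a condition number appears.

Section 4 shows that the result becomes false if any one of these is left out.

## 2. The algorithm

We describe the features of the algorithm that enter the proofs.

### 2.1. Stage 1

Given $x_k$ and a bound $\Lambda_k$, let $(h_k,t_k)$ solve the linear program

$$\begin{aligned}
\text{minimize}\quad & t\\
\text{subject to}\quad & f_j(x_k)+f_j'(x_k)^{\mathrm T}h\le t, && j=1,\dots,m,\\
& -\Lambda_k\le h^{(i)}\le\Lambda_k, && i=1,\dots,n.
\end{aligned} \tag{2}$$

Among the solutions, one with the largest $\|h\|_\infty$ is taken. If $F(x_k+h_k)<F(x_k)$, the step is *accepted* and $x_{k+1}=x_k+h_k$. Otherwise it is *rejected* and $x_{k+1}=x_k$. The next bound is $\Lambda_{k+1}=c_k\|h_k\|_\infty$ with $c_k\in\{\tfrac12,1,2\}$. A rejected step counts as unsuccessful and has $c_k=\tfrac12$.

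The estimate of the active set is

$$A_k=\{j\mid F(x_k)-f_j(x_k)\le\epsilon_1\}. \tag{3}$$

### 2.2. Stage 2

Throughout a run of stage 2, $A_k$ keeps the value $A$ that it had at the switch. Fix $j_0\in A$, write $z=(x,\lambda)$, and let $r(z)$ be the vector with components

$$\sum_{j\in A}\lambda_jf_j'(x),\qquad \sum_{j\in A}\lambda_j-1,\qquad f_{j_0}(x)-f_j(x)\quad(j\in A,\ j\ne j_0). \tag{4}$$

The iteration is $z_{k+1}=z_k-B_k^{-1}r(z_k)$. A run that starts at $z$ begins with the matrix $B(z,\tau)$. This is the Jacobian of $r$, except that the derivative of the first sum in (4) with respect to $x$ is replaced by forward differences with a fixed step $\tau>0$. The later matrices come from an updating rule.

### 2.3. Switching to stage 2

Stage 2 is entered after the stage 1 iteration $k$ when the following three tests are passed:

(S1) $\|h_k\|_\infty=\Lambda_k$.

(S2) The last three different iterates come from stage 1 and give the same set (3).

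(S3) Some convex combination of the $f_j'(x_k)$, $j\in A_k$, has Euclidean norm at most $\epsilon_2$, where $\epsilon_2>0$.

The run starts at the current point. Its starting multipliers minimize $\|\sum_{j\in A_k}\lambda_jf_j'(x_k)\|_2$ subject to $\sum\lambda_j=1$. It makes no difference below whether $\lambda\ge0$ is also imposed.

### 2.4. Switching back to stage 1

Fix $\eta\in(0,1)$ and a norm $\|\cdot\|$ for the residuals. Stage 2 continues as long as

$$\|r(z_{k+1})\|\le\eta\|r(z_k)\| \tag{5}$$

and the new point $z_{k+1}=(x,\lambda)$ satisfies

$$F(x)=\max_{j\in A}f_j(x),\qquad \lambda\ge0. \tag{6}$$

## 3. Convergence properties

We assume throughout that $x_k\to x^*$. We also assume that the sequence is not eventually constant, since otherwise $x^*$ is found in finitely many steps. Let $A^*=\{j\mid f_j(x^*)=F(x^*)\}$, and let $s$ be the number of its elements.

The point $x^*$ is *stationary* if $0\in\operatorname{conv}\{f_j'(x^*)\mid j\in A^*\}$. Stationarity is part of the hypothesis of non-degeneracy, so we do not need the global theorem that [5] quotes from [4].

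### 3.1. Non-degenerate points

A stationary point $x^*$ is *non-degenerate* if every active function is *strongly active*, that is,

$$0\notin\operatorname{conv}\{f_j'(x^*)\mid j\in A^*,\ j\ne i\}\qquad\text{for all } i\in A^*. \tag{7}$$

Let $V(x)$ be the $(n+1)\times s$ matrix with columns $\binom{1}{f_j'(x)}$, $j\in A^*$, and let $e=(1,0,\dots,0)^{\mathrm T}$. Stationarity says that $V(x^*)\lambda=e$ has a solution $\lambda^*\ge0$. Condition (7) says that no non-negative solution has a zero component.

**Proposition 1.** *Let $x^*$ be a non-degenerate stationary point.*

(i) *We have $\lambda^*>0$, and $V(x^*)$ has rank $s$. In particular $s\le n+1$.*

(ii) *If $y_k\to x^*$ and $V(y_k)\mu_k\to e$, then $\mu_k\to\lambda^*$.*

**Proof.** Positivity follows from (7). If $V(x^*)d=0$ with $d\ne0$, we could move from $\lambda^*$ along $d$ or $-d$ until a component first vanishes, contrary to (7). This proves (i).

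Consequently the left inverse $V^+=(V^{\mathrm T}V)^{-1}V^{\mathrm T}$ exists and is continuous near $x^*$. Hence $\mu_k=V^+(y_k)V(y_k)\mu_k\to V^+(x^*)e=\lambda^*$. ∎

### 3.2. The two local theorems

We take $\epsilon_1>0$ so small that

$$\epsilon_1<F(x^*)-f_j(x^*)\qquad\text{for all } j\notin A^*. \tag{8}$$

The first result corresponds to Theorem 2 of [5].

**Theorem 1.** *Let $x^*$ be a non-degenerate stationary point and let (8) hold. Then $A_k=A^*$ for all large $k$.*

*If, in addition, only finitely many iterations belong to stage 2, then $s=n+1$ and $x_k\to x^*$ superlinearly. The convergence is quadratic if*

$$\|f_j'(x)-f_j'(x^*)\|=O(\|x-x^*\|)\quad\text{as } x\to x^*,\qquad j\in A^*. \tag{9}$$

**Proof.** *The active set.* By (8) and continuity, formula (3) gives $A^*$ for all large $k$. Stage 2 inherits its set from stage 1, so the first assertion is clear unless the algorithm finishes with an infinite run of stage 2, with set $A$ say.

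In that case $r(z_k)\to0$ by (5). The numbers $f_j(x^*)$, $j\in A$, are therefore equal, and by (6) they equal $F(x^*)$. Thus $A\subseteq A^*$. Extend the multipliers of the run by zeros on $A^*\setminus A$. By Proposition 1 the extended vectors tend to $\lambda^*>0$, so $A=A^*$.

*The count.* Now suppose that all late iterations belong to stage 1, and consider only large $k$. Test (S2) is passed because $A_k=A^*$. Test (S3) is passed with the weights $\lambda^*$. As no switch occurs, (S1) fails:

$$\|h_k\|_\infty<\Lambda_k. \tag{10}$$

Moreover $\Lambda_{k+1}\le\max\{\tfrac12\Lambda_k,\ 2\|x_{k+1}-x_k\|_\infty\}$, so $\Lambda_k\to0$.

Consider any solution of (2). No step bound is tight there, by (10) and because $h_k$ is a longest solution. No constraint with $j\notin A^*$ is tight either, because for every $j$ the $j$th linearization tends to $f_j(x^*)$ uniformly on $\|h\|_\infty\le\Lambda_k$. This leaves the $s\le n+1$ constraints with $j\in A^*$.

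The solution set of (2) is non-empty and bounded, so it is the convex hull of the optimal vertices. At a vertex at least $n+1$ constraints are tight. Hence $s=n+1$, and all constraints with $j\in A^*$ are tight at every optimal vertex, and so at every solution:

$$f_j(x_k)+f_j'(x_k)^{\mathrm T}h_k=t_k,\qquad j\in A^*. \tag{11}$$

This is a square linear system for $(-t_k,h_k)$ with matrix $V(x_k)^{\mathrm T}$. By Proposition 1(i) these matrices have uniformly bounded inverses.

*Acceptance.* By (11), $x_k$ alone determines $h_k$. If step $k$ were rejected, we would have $h_{k+1}=h_k$, and (10) at iteration $k+1$ would read $\|h_k\|_\infty<\tfrac12\|h_k\|_\infty$. So $x_{k+1}=x_k+h_k$.

*The rate.* Since $f_j(x^*)=F(x^*)$ for $j\in A^*$, we can rewrite (11) as

$$V(x_k)^{\mathrm T}\begin{pmatrix}F(x^*)-t_k\\ x_{k+1}-x^*\end{pmatrix}
=\Big(f_j(x^*)-f_j(x_k)-f_j'(x_k)^{\mathrm T}(x^*-x_k)\Big)_{j\in A^*}.$$

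By the mean value theorem the right-hand side is $o(\|x_k-x^*\|)$, and under (9) it is $O(\|x_k-x^*\|^2)$. The same estimates follow for $x_{k+1}-x^*$. ∎

Theorem 1 also holds if (2) is solved by a method that returns an arbitrary optimal vertex instead of a longest solution. The count is then applied directly to $(h_k,t_k)$.

We turn to stage 2. Let $r$ be formed with $A=A^*$, so that it vanishes at $z^*=(x^*,\lambda^*)$. As in [5], which follows Dennis and Moré [3], we suppose that $J=r'(z^*)$ exists and that the quasi-Newton iteration is *locally and linearly convergent*. This means that there are a norm $|\cdot|$ and numbers $q\in(0,1)$, $\epsilon>0$, $\delta>0$ with the following property. If the iteration starts within $\epsilon$ of $z^*$, with a matrix within $\delta$ of $J$, then it is well defined and every step satisfies

$$|z_{k+1}-z^*|\le q\,|z_k-z^*|. \tag{12}$$

Since $J$ is itself an admissible starting matrix, it is non-singular. Let

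$$\kappa=\max_{|u|=1}\|Ju\|\Big/\min_{|u|=1}\|Ju\|$$

be its condition number with respect to the norms in (12) and (5). If the norms match, that is, if $|u|=\|Ju\|$, then $\kappa=1$. The second result corresponds to Theorem 3 of [5].

**Theorem 2.** *Let $x^*$ be a non-degenerate stationary point, let (8) hold, and let the quasi-Newton iteration be locally and linearly convergent at $z^*$. Suppose that $\kappa q<\eta<1$ and that $\tau$ is sufficiently small. If infinitely many iterations belong to stage 2, then all iterations from some index on belong to stage 2 and use the set $A^*$.*

**Proof.** As $\tau\to0$ we have $B(z^*,\tau)\to J$, so $\|B(z^*,\tau)-J\|<\delta$ for small $\tau$. For fixed $\tau$ the matrix $B(z,\tau)$ is continuous in $z$. Since $r(z)=J(z-z^*)+o(|z-z^*|)$ and $\kappa q<\eta$, there are $a,b>0$ with $bq\le\eta a$ such that

$$a|z-z^*|\le\|r(z)\|\le b|z-z^*| \tag{13}$$

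near $z^*$. Also (6) holds near $z^*$ with $A=A^*$, because $\lambda^*>0$.

Choose a $|\cdot|$-ball $U$ about $z^*$, of radius less than $\epsilon$, on which (6), (13) and $\|B(z,\tau)-J\|<\delta$ all hold. By (12), a run that starts in $U$ with the set $A^*$ stays in $U$. It satisfies

$$\|r(z_{k+1})\|\le bq\,|z_k-z^*|\le\eta\|r(z_k)\|,$$

so it is never interrupted.

Suppose there were infinitely many switches to stage 2. By Theorem 1 the late ones use $A^*$. Their starting multipliers $\mu_k$ solve a least squares problem in which $\lambda^*$ is feasible, so

$$\|V(x_k)\mu_k-e\|_2\le\|V(x_k)\lambda^*-e\|_2\to0.$$

By Proposition 1(ii), $\mu_k\to\lambda^*$. Hence one of these runs starts in $U$ and never ends, a contradiction. There are thus finitely many runs of stage 2. The last one is infinite, and by Theorem 1 its set is $A^*$. ∎

For matching norms the condition on $\eta$ is $q<\eta<1$, the requirement of [5] that $\eta$ be close enough to 1. For the standard updates the choice of norms is immaterial, because $q$ can be taken as small as we please.

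Precisely, suppose that $J$ is non-singular and that $r'$ exists near $z^*$ with $\|r'(z)-J\|=O(\|z-z^*\|)$. Broyden, Dennis and Moré [1] prove that for every $q\in(0,1)$ there are $\epsilon$ and $\delta$ for which Broyden's method satisfies (12) in the Euclidean norm and converges superlinearly. With this update Theorem 2 therefore applies for every $\eta\in(0,1)$ and every norm in (5), and in the final run $z_k\to z^*$ superlinearly. The same paper gives arbitrarily small $q$ for the PSB, DFP and BFGS updates, under the symmetry and definiteness assumptions that these require.

## 4. Examples

The following examples concern the three conditions listed in Section 1. They are not used in the proofs. In each of them the limit is a non-degenerate stationary point.

**Example 1.** *Continuous gradients do not ensure a quadratic rate.* Let $n=1$ and $f_1(x)=-f_2(x)=x+|x|^{3/2}$. If $0<x_k\le\tfrac14$ and $\Lambda_k\ge x_k$, then $h_k$ is the Newton step for $f_1=0$. It is accepted, and

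$$x_{k+1}=\frac{x_k^{3/2}}{2+3x_k^{1/2}}\le\frac{x_k}{4}.$$

Hence $|h_k|<\Lambda_k$ and $\Lambda_{k+1}\ge\tfrac12(x_k-x_{k+1})\ge x_{k+1}$. By induction stage 2 is never entered, and $x_k\to0$ with order $3/2$.

**Example 2.** *Ties cannot be resolved arbitrarily.* Add to Example 1 a second variable on which the functions do not depend, and always choose the solution of (2) that leaves this variable unchanged. Stage 2 is still never entered, although $s=2<n+1$.

**Example 3.** *The factor $\kappa$ cannot be omitted.* Let $n=m=1$ and $f(x)=\tfrac14(\exp x-x)$. Then

$$r(x,\lambda)=(\lambda f'(x),\ \lambda-1),\qquad z^*=(0,1),\qquad J=\operatorname{diag}(\tfrac14,1).$$

Use the maximum norm in both (5) and (12), so that $\kappa=4$. After the first step of a run, let the updating rule choose a non-singular matrix whose step takes $(x,\lambda)$ to $(x/2,\ 1+x/2)$. This is possible because the step and the residual both vanish only at $z^*$. The iteration is locally and linearly convergent with $q=\tfrac12$.

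Let $\tau$ be small, and let a run start at $(u,1)$ with $0<|u|<\tau$. Its first step leads to a point $(v,1)$ with $|v|\le|u|/2$. Here $v\ne0$, since the strictly convex function $f'$ has different chord slopes from $u$ to $u+\tau$ and from $u$ to $0$. At the second step

$$\|r(v/2,\ 1+v/2)\|_\infty\ge\tfrac12|v|>\tfrac14|\exp v-1|=\|r(v,1)\|_\infty .$$

So for every $\eta<1$ the run ends within two steps, at a non-zero $x$ with $|x|\le|u|/2$.

Start the algorithm with $0<|x_0|<\tau$. Let each entry into stage 1 be made at the current point $x$ with the bound $|x|/20$, a choice that [5] leaves free. Up to four steps then go towards $0$, attain their bounds, are accepted, and together cover at most $\tfrac34|x|$. By that time (S1)–(S3) have been passed, if $\tau$ is small. Thus $x_k\to0$, but the algorithm switches infinitely often.

## 5. Conclusion

Under the conditions stated in Sections 2 and 3, the local theory of the Hald–Madsen algorithm follows from the positivity of $\lambda^*$ and the full column rank of $V(x^*)$. In stage 1 a count of tight constraints gives both the number of active functions and the Newton equations, and the rule for the step bound forces acceptance (Theorem 1). In stage 2 the same two facts place every late start in a neighbourhood where no test can fail (Theorem 2). Apart from elementary calculus and linear algebra, the proofs of the two theorems use only the basic properties of the vertices of a linear program.
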